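\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\uf}{\underline{f}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Passes and memory for the spectral signal detection threshold:\\ the price of two-sided weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral signal detection threshold of a noise matrix with a separable variance profile can be computed by Leeb's nested Newton iteration, which sweeps repeatedly over the row and column variances. When only the rows are weighted, a single scalar equation suffices. It is natural to ask how far the number of sweeps can be reduced, and whether two-sided weights are inherently harder.

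We answer both questions for the worst case over profiles with entries between $2^{-L}$ and $1$, when the rows and then the columns are read in a fixed order, the largest variances are known, and the threshold is wanted to $L$ bits. For a fixed number $r$ of passes and $L^4$ atoms, the optimal number of bits of memory is $\Theta(L^{1+2/(2^r-1)})$ for one-sided weights and $\Theta(L^{1+2/(2^{\lceil r/2\rceil}-1)})$ for two-sided weights. Thus, in the two-sided problem, every second pass saves at most a constant factor. With $\Theta(L\log^3L)$ bits, the optimal number of passes is asymptotic to $\log_2\log_2L$ in the first case and to $2\log_2\log_2L$ in the second. The algorithms are deterministic, and the lower bounds hold for all randomized algorithms in this model.
\end{abstract}

\section{Introduction}

A standard way to find a low-rank signal in a noisy matrix is to keep the sample eigenvalues that noise alone could not produce. For a $k$-by-$l$ matrix $\mathbf G$ of white Gaussian noise with variance $1/l$, where $k/l\to\gamma$, these are the eigenvalues above $(1+\sqrt\gamma)^2$. For separable noise $\mathbf A^{1/2}\mathbf G\mathbf B^{1/2}$, the cutoff is the right endpoint $\lambda^*$ of the limiting spectrum, called the \emph{spectral signal detection threshold} (SSDT).

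Suppose the limiting spectra of $\mathbf A$ and $\mathbf B$ have $p$ and $n$ atoms. Leeb \cite{leeb} showed that $\lambda^*$ can be found by Newton's method, with further Newton iterations inside each step. The data enter only through sums over the atoms, so the algorithm is a sequence of passes over the data that carries a few numbers in memory. An iteration that doubles the number of correct digits needs about $\log_2L$ passes to produce $L$ bits, even without nesting. Leeb also observed \cite[Section 5.5]{leeb} that the \emph{one-sided} case $\mathbf B=\mathbf I$ can be solved faster in practice, by an equation from \cite{do} that requires no nesting.

This leaves open whether the number of passes is optimal, and whether the difference between the two cases belongs to the problem or only to the method.

\subsection{This paper's contributions}

We determine the trade-off between passes and memory in both cases, in the model of Section \ref{sec-setting}. For fixed $r$ and $L^4$ atoms, the optimal memory has the following order as $L\to\infty$.
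\[
\begin{array}{c|cccccc}
\text{passes }r&1&2&3&4&5&6\\ \hline
\text{one-sided}&L^3&L^{5/3}&L^{9/7}&L^{17/15}&L^{33/31}&L^{65/63}\\
\text{two-sided}&L^3&L^3&L^{5/3}&L^{5/3}&L^{9/7}&L^{9/7}
\end{array}
\]
With $O(\log^2L)$ numbers of $L$ bits in memory, $O(\log\log L)$ passes suffice. This is exponentially fewer than Newton's method uses, and it cannot be improved.

Our main result is the lower bound in the second row. We construct profiles in which the row variances have fine structure very close to their maximum. The part of this structure that matters is selected by low-order digits of a quantity determined by the columns. An algorithm with too little memory learns almost nothing about those digits in the first half of its passes, and the second half is then too short for the rows. In this sense, two computations must be carried out one after the other.

\subsection{Relation to prior work}

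The closest work is \cite{leeb}. The support of the limiting spectrum was analyzed in \cite{sc,ch}, and other numerical methods appear in \cite{dob,do,cy}. Variational formulas for spectral edges are given in \cite{lehner,pvh} and are related to semidefinite programming in \cite{kunisky}. Proposition \ref{prop-var} is an elementary formula of this type, and we claim no novelty for it. We know of no published bound on the memory needed to compute the SSDT.

Narrowing an interval from pass to pass goes back to Munro and Paterson \cite{mp}. Multi-pass lower bounds for low-dimensional optimization appear in \cite{cc,gm,akz}; for example, \cite{akz} shows that planar linear programming with $n$ constraints needs $\Omega(n^{1/2r})$ memory in $r$ passes. Those constructions place independent subproblems on disjoint intervals. Our functions are analytic, so this cannot be done directly, and the difficulty is governed by the precision. Communication bounds in terms of precision for regression problems are proved in \cite{ghadiri}.

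Several ideas below have classical sources. Raising the working precision along an iteration is developed by Brent \cite{brent}. That an analytic function takes order $L^2$ bits to describe to $L$ bits is a basic fact about metric entropy \cite{kt}. A square-root recursion like ours governs parallel maximum finding \cite{valiant}. Section \ref{sec-chain} follows the pattern of pointer-chasing arguments \cite{nw,gm}, and Lemma \ref{lem-smooth} adapts Kaufman's Fourier proof \cite{kaufman} of Marstrand's projection theorem.

\subsection{Outline}

Section \ref{sec-prelim} defines the model and states the results. Section \ref{sec-math} develops the tools. Section \ref{sec-alg} gives the algorithm, and Section \ref{sec-lower} constructs the hard profiles and proves the lower bounds.

\section{Preliminaries}\label{sec-prelim}

\subsection{Setting and problem formulation}\label{sec-setting}

A \emph{profile} consists of an aspect ratio $\gamma$ and probability measures
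\[
\nu=\sum_{i=1}^p\omega_i\delta_{a_i},\qquad \unu=\sum_{j=1}^n\pi_j\delta_{b_j},
\]
the limiting spectra of $\mathbf A$ and $\mathbf B$. Locations may repeat. Fix integers $L$ and $N$ with $L^4\le N\le2^L$. The profile is \emph{admissible} if
\[
p+n\le N,\qquad a_i,b_j,\omega_i,\pi_j\in[2^{-L},1],\qquad \gamma\in[2^{-L},2^L],\qquad \max_ia_i=\max_jb_j=1.
\]

In one \emph{pass}, an algorithm reads the pairs $(a_i,\omega_i)$ and then the pairs $(b_j,\pi_j)$, always in the same order. It has \emph{$S$ bits of memory} if it is in one of $2^S$ states between consecutive pairs. The next state is any Borel function of the current state and the pair being read, and the output is a function of the final state. These functions may depend on $L,\gamma,p,n$, the pass, and the position in the list. In particular, time and scratch space within a step are not counted. A randomized algorithm is a distribution over such algorithms, and must succeed with probability at least $2/3$ on each input.

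\medskip\noindent
\textbf{Problem A (one-sided).} Given an admissible profile with $\unu=\delta_1$, find $\hat\lambda$ with $|\hat\lambda/\lambda^*-1|\le2^{-L}$.

\medskip\noindent
\textbf{Problem B (two-sided).} Do the same for an arbitrary admissible profile.

\begin{thm}\label{thm-main}
There are absolute constants $c_0,C_0>0$ such that the following holds for all sufficiently large $L$. Let $q\ge1$ be an integer, and put $\ell_q=L^{1/(2^q-1)}$.
\begin{enumerate}
\item[(a)] A deterministic algorithm with $C_0L\max(\ell_q,\log_2N)^2$ bits of memory solves Problem A in $q$ passes and Problem B in $2q-1$ passes.
\item[(b)] Suppose $\ell_q\ge\log L$. Any randomized algorithm that solves Problem A in $q$ passes, or Problem B in $2q$ passes, has at least $c_0L\ell_q^2/q$ bits of memory. This holds already for $\gamma=8$ in Problem A and $\gamma=1$ in Problem B.
\end{enumerate}
\end{thm}

\begin{cor}
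Fix $r$, and suppose $\log_2N\le\ell_r$. The optimal memory for $r$ passes is $\Theta(L^{1+2/(2^r-1)})$ for Problem A and $\Theta(L^{1+2/(2^{\lceil r/2\rceil}-1)})$ for Problem B.
\end{cor}
\begin{proof}
Take $q=r$ and $q=\lceil r/2\rceil$, respectively.
\end{proof}

\begin{cor}
Let $C_0(\log_2N)^2\le W\le L$. With $WL$ bits of memory, the optimal numbers of passes for Problems A and B are, respectively,
\[
\log_2\frac{\log L}{\log W}+O(1)\qquad\text{and}\qquad2\log_2\frac{\log L}{\log W}+O(1).
\]
\end{cor}
\begin{proof}
Apply (a) with the least $q$ such that $C_0\ell_q^2\le W$. Apply (b) with the greatest $q$ such that $\ell_q\ge W$; then $q\le\log L$, so $c_0L\ell_q^2/q>WL$ for large $L$. Both values of $q$ equal $\log_2(\log L/\log W)+O(1)$.
\end{proof}

Throughout, $L$ is large, $C$ and all implied constants are absolute, and $o(1)$ refers to $L\to\infty$, uniformly in $q$. We write $|\cdot|$ for the Lebesgue measure of a set.

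\subsection{The characterization of the threshold}\label{sec-master}

Let $a^*=\max a_i$ and $b^*=\max b_j$, and define
\[
G(e)=\sum_j\frac{b_j\pi_j}{1+\gamma b_je},\qquad F(\lambda,e)=e-\sum_i\frac{a_i\omega_i}{a_iG(e)-\lambda}.
\]
We use one fact about the SSDT, from \cite[Sections 3.3 and 4.1]{leeb}: a number $\lambda>0$ satisfies $\lambda\ge\lambda^*$ if and only if $F(\lambda,e)\le0$ for some $e>-1/(\gamma b^*)$ with $G(e)<\lambda/a^*$.

\section{Mathematical apparatus}\label{sec-math}

\subsection{A symmetric formula for $\lambda^*$}

Let $\alpha$ be a positive measure consisting of finitely many atoms in $(0,\infty)$, the largest at $a^*$. For $u>a^*$, define
\[
\psi_\alpha(u)=\int\frac{a}{u-a}\,d\alpha(a),\qquad\phi_\alpha(u)=\int\Big(\frac a{u-a}\Big)^2d\alpha(a),\qquad\rho_\alpha=\frac{\phi_\alpha}{\psi_\alpha},\qquad\kappa_\alpha=1+\rho_\alpha.
\]
With $M_k=\int(a/(u-a))^kd\alpha$, differentiation and the Cauchy--Schwarz inequality $M_2^2\le M_1M_3$ give
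\begin{equation}\label{eq-cs}
-u(\log\psi_\alpha)'=1+\frac{M_2}{M_1}=\kappa_\alpha,\qquad-u(\log\phi_\alpha)'=2\Big(1+\frac{M_3}{M_2}\Big)\ge2\kappa_\alpha.
\end{equation}
Hence $\psi_\alpha$ and $\rho_\alpha$ both decrease strictly from $\infty$ to $0$. For two such measures, put
\begin{equation}\label{eq-var}
\lambda(\alpha,\beta)=\inf_{u>a^*,\ v>b^*}uv\max\{\psi_\alpha(u),\psi_\beta(v)\}.
\end{equation}

\begin{prop}\label{prop-var}
Let $u(t)$ and $v(t)$ be the inverses of $\psi_\alpha$ and $\psi_\beta$. Then $\lambda(\alpha,\beta)=\min_{t>0}t\,u(t)v(t)$. The logarithm of this objective is strictly convex in $\log t$, and its minimizer is characterized by
\begin{equation}\label{eq-crit}
\psi_\alpha(u)=\psi_\beta(v),\qquad\rho_\alpha(u)\rho_\beta(v)=1.
\end{equation}
The SSDT is $\lambda^*=\lambda(\gamma\nu,\unu)$.
\end{prop}
\begin{proof}
If $t$ is the maximum in \eqref{eq-var}, then $u\ge u(t)$ and $v\ge v(t)$, which gives the first formula. The derivative of the logarithm of the objective in $\log t$ is $1-1/\kappa_\alpha-1/\kappa_\beta$. It increases strictly from $-1$ to $1$, and vanishes when $\rho_\alpha\rho_\beta=1$.

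Now take $\alpha=\gamma\nu$ and $\beta=\unu$. In Section \ref{sec-master}, $F\le0$ forces $e<0$. Substitute $v=-1/(\gamma e)>b^*$ and $u=\lambda/G(e)>a^*$. Then $G(e)=v\psi_\beta(v)$, so $\lambda=uv\psi_\beta(v)$, and $F\le0$ becomes $\psi_\alpha(u)\le\psi_\beta(v)$. The least such $\lambda$ is $\min_tt\,u(t)v(t)$.
\end{proof}

\begin{rmk}\label{rmk-stable}
By \eqref{eq-var}, $\lambda(\alpha,\beta)$ is nondecreasing in each weight and each location. It is multiplied by $s$ when all weights of both measures, or all locations of one, are multiplied by $s$. So relative errors $O(\epsilon)$ in the data, or in the functions $\psi_\alpha,\psi_\beta$, cause a relative error $O(\epsilon)$ in $\lambda(\alpha,\beta)$.
\end{rmk}

\subsection{Locating the minimizer from approximate information}

Here $\alpha=\gamma\nu$ and $\beta=\unu$ come from an admissible profile. For each of the two measures define
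\[
A(x)=-\log\psi(1+e^x),\qquad R(x)=-\log\rho(1+e^x).
\]
Write the solution of \eqref{eq-crit} as $(1+e^{x^*},1+e^{y^*})$, so that $A_\alpha(x^*)=A_\beta(y^*)$ and $R_\alpha(x^*)+R_\beta(y^*)=0$.

\begin{lem}\label{lem-log}
We have $e^x/(1+e^x)\le A'\le1$ and $A'\le R'\le2$. Each of $A'$ and $R'$ varies by a bounded factor on any interval of length one. Moreover, $|x^*|,|y^*|\le3L$.
\end{lem}
\begin{proof}
As functions of $z=e^x$, $\psi$ and $\phi$ are positive combinations of terms $(z+s)^{-k}$ with $s\in[0,1]$, where $k=1$ and $k=2$ respectively. This bounds $A'$ as stated and gives $A'+R'\le2$, while \eqref{eq-cs} gives $A'\le R'$. Both $A'$ and $A'+R'$ are ratios of positive sums whose terms vary by bounded factors on unit intervals. The same is then true of $R'$, since $R'\le A'+R'\le2R'$.

Taking $u=v=2$ in \eqref{eq-var} gives $\lambda^*\le2^{L+2}$. At the minimizer, $\lambda^*=tuv\ge t$, and the top atoms give $t(u-1)\ge2^{-2L}$ and $t(v-1)\ge2^{-2L}$. So $u-1$ and $v-1$ lie in $[2^{-3L-2},2^{3L+2}]$.
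\end{proof}

A \emph{$\delta$-summary} of a measure on an interval $I$ consists of functions $A^\pm,R^\pm$ on $I$ such that
\[
A(x-\delta)\le A^-(x)\le A(x)\le A^+(x)\le A(x+\delta),
\]
and likewise for $R$. Suppose we have a $\delta_\alpha$-summary of $\alpha$ on $I_\alpha\ni x^*$ and a $\delta_\beta$-summary of $\beta$ on $I_\beta\ni y^*$, with both intervals in $[-3L,3L]$. Call $(x,y)\in I_\alpha\times I_\beta$ a \emph{candidate} if
\[
A_\alpha^-(x)\le A_\beta^+(y),\qquad A_\beta^-(y)\le A_\alpha^+(x),\qquad R_\alpha^-(x)+R_\beta^-(y)\le0\le R_\alpha^+(x)+R_\beta^+(y).
\]
The point $(x^*,y^*)$ is a candidate.

\begin{lem}\label{lem-local}
Either the $x$-coordinates of the candidates lie in an interval of length $6\delta_\alpha$, or their $y$-coordinates lie in an interval of length $6\delta_\beta$. The first alternative holds if $\delta_\beta\le2^{-8L}\delta_\alpha$, and the second holds if $\delta_\alpha\le2^{-8L}\delta_\beta$.
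\end{lem}
\begin{proof}
Let $(x,y)$ and $(x',y')$ be candidates with $x'>x+2\delta_\alpha$. The definitions give
\begin{align}
0<A_\alpha(x'-\delta_\alpha)-A_\alpha(x+\delta_\alpha)&\le A_\beta(y'+\delta_\beta)-A_\beta(y-\delta_\beta),\label{eq-cand}\\
0<R_\alpha(x'-\delta_\alpha)-R_\alpha(x+\delta_\alpha)&\le R_\beta(y+\delta_\beta)-R_\beta(y'-\delta_\beta).\nonumber
\end{align}
Hence $|y-y'|<2\delta_\beta$. If the first alternative fails, choose these candidates with $x'-x>6\delta_\alpha$. Every candidate differs from one of them by more than $2\delta_\alpha$ in its first coordinate. Its second coordinate is therefore within $2\delta_\beta$ of $y$ or $y'$, which gives the second alternative. In this situation \eqref{eq-cand} and Lemma \ref{lem-log} also give $2e^{-3L}\delta_\alpha\le4\delta_\beta$, which excludes $\delta_\beta\le2^{-8L}\delta_\alpha$. The remaining claim is symmetric.
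\end{proof}

\subsection{Random sums of logistic functions}\label{sec-random}

The rest of Section \ref{sec-math} prepares the lower bound. Assume $\ell_q\ge\log L$, so that $q\le\log L$. Put
\[
X=\lfloor L/40\rfloor,\qquad T=c_1L\ell_q^2,
\]
where $c_1<1$ is a small absolute constant. For large $L$ we have $L\le T\le L^3$. Let $\mathcal G$ be the set of multiples of $L^{-2}$ in $[0,X]$, and let $P$ be its size. For $Z$ in the cube $[1,2]^{\mathcal G}$, define
\[
f_Z(x)=\frac1P\sum_{y\in\mathcal G}Z_y\,g(x-y),\qquad g(x)=\frac1{1+e^x}.
\]
Since $g+g'=g^2$, both $f_Z$ and $f_Z+f_Z'$ take values in $(0,2)$. The \emph{jet}
\[
J_xZ=\big(f_Z(x),f_Z'(x),\dots,f_Z^{(19)}(x)\big)
\]
is linear in $Z$ and lies in a fixed box $\mathcal B\subset\R^{20}$. The twentieth derivative is also bounded.

\begin{lem}\label{lem-density}
Let $Z$ be uniform on the cube, and let $x_1,\dots,x_M\in[0,X]$ have mutual distances at least $\delta$, where $\delta\le1$. The joint density of $J_{x_1}Z,\dots,J_{x_M}Z$ is at most
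\begin{enumerate}
\item[(a)] $\exp(CM(\delta^{-1}+\log L))$ if $\delta\ge100/L^2$;
\item[(b)] $\exp(CM^2\log(L/\delta))$ if $M\le L^2/20$.
\end{enumerate}
\end{lem}
\begin{proof}
Assign twenty grid points to each $x_i$, all distinct, within distance $\delta/4$ of $x_i$ in case (a) and within distance $1$ in case (b). After conditioning on the other coordinates of $Z$, it suffices to bound from below the determinant of the resulting square linear map.

First replace each $x_i$ by a group of twenty distinct nearby points $x_a$, matched with its grid points $y_a$. Since $g(x-y)=e^y/(e^x+e^y)$, Cauchy's determinant formula gives
\[
\big|\det[g(x_a-y_b)]\big|=\prod_ag(x_a-y_a)\prod_{a<b}\left|1+\frac{\cosh\frac{x_a-y_a}2\,\cosh\frac{x_b-y_b}2}{\sinh\frac{x_a-x_b}2\,\sinh\frac{y_a-y_b}2}\right|^{-1}.
\]
The factor for a pair is at least $(1+8/(|x_a-x_b||y_a-y_b|))^{-1}$. Divide by $|x_a-x_b|$ for each pair within a group, and let the groups collapse. The rows become $g^{(k)}(x_i-y_b)/k!$ for $0\le k\le19$, and each pair within a group contributes at least $1/(8L^2)$. These factors, the factors $g(x_a-y_a)\ge1/4$, and the normalization $1/P$ together contribute at least $\exp(-CM\log L)$.

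In case (b), each remaining pair contributes at least $(1+8L^2/\delta)^{-1}$. In case (a), order the $x_i$. A pair from groups $i$ and $i+k$ contributes at least $(1+16/(k\delta)^2)^{-1}$, and $\sum_{k\ge1}\log(1+16/(k\delta)^2)\le C/\delta$.
\end{proof}

For a subset $\Omega$ of the cube, let $D_\Omega(x,\cdot)$ be a jointly measurable version of the density of $J_xZ$ when $Z$ is uniform on $\Omega$. (Put $D_\Omega=0$ if $\Omega$ is null.) Define the \emph{exposed set}
\[
\cE(\Omega,Z,\Lambda)=\{x\in[0,X]:D_\Omega(x,J_xZ)>\Lambda\}.
\]
At these points, the statement $Z\in\Omega$ carries more than $\log_2\Lambda$ bits of information about the jet. The next lemma says that a short message exposes few points.

\begin{lem}\label{lem-exposed}
If $c_1$ is small enough, there are $\Lambda_1,\dots,\Lambda_q\in[L^2,e^{X/4}]$ with the following property. For every family $\mathcal F$ of at most $e^T$ measurable subsets of the cube, and $Z$ uniform on the cube,
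\[
\E\max_{\Omega\in\mathcal F}|\cE(\Omega,Z,\Lambda_j)|\le\begin{cases}X/100,&j=1,\\ \Lambda_{j-1}^{-2},&2\le j\le q.\end{cases}
\]
\end{lem}
\begin{proof}
Fix $M$ and $\delta$, and let $K$ be the bound from Lemma \ref{lem-density}. The set $\{D_\Omega(x,\cdot)>\Lambda\}$ has measure at most $1/\Lambda$. So a given $\delta$-separated $M$-tuple lies in $\cE=\cE(\Omega,Z,\Lambda)$ with probability at most $K\Lambda^{-M}$. If $|\cE|>4M\delta$, then choosing points one at a time shows that such tuples in $\cE^M$ have measure at least $\delta^M$. Markov's inequality and a union bound give
\begin{equation}\label{eq-moment}
\E\max_\Omega|\cE|\le4M\delta+Xe^TK\Big(\frac X{\delta\Lambda}\Big)^M.
\end{equation}

With a large constant $C_1$, independent of $c_1$, put $\Lambda_j=e^{d_j}$, where
\[
d_1=C_1\big(\sqrt{T/X}+\log L\big),\qquad d_j=C_1\sqrt{Td_{j-1}}.
\]
Then $d_j=C_1^2T\,(d_1/(C_1^2T))^{2^{1-j}}$ increases with $j$. If $q=1$, then $d_q\le C\sqrt{c_1}L+C_1\log L$. If $q\ge2$, the bound $d_1\le8C_1\ell_q$ and the identity $L\ell_q=\ell_q^{2^q}$ give $d_q\le C\sqrt{c_1}L$. So $2\log L\le d_j\le X/4$ for small $c_1$.

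For $j=1$, use case (a) with $\delta=\sqrt{X/T}$ and $M=\lfloor\sqrt{XT}/500\rfloor$. The right side of \eqref{eq-moment} is at most $X/125+Xe^{T-Md_1/2}\le X/100$.

For $j\ge2$, use case (b) with $\delta=e^{-3d_{j-1}}$ and $M=\lceil\sqrt{T/d_{j-1}}\rceil\le L^{3/2}$. We have $\log(K(X/\delta)^M)\le CM^2d_{j-1}\le Md_j/2$ and $Md_j\ge C_1T$. The right side of \eqref{eq-moment} is therefore at most $4Me^{-3d_{j-1}}+Xe^{-3T}\le L^2e^{-3d_{j-1}}\le\Lambda_{j-1}^{-2}$.
\end{proof}

A bound on the density still allows a message to reveal any few chosen digits of the jet. For the two-sided problem we must show that specified low-order digits stay hidden. This holds after averaging over $x$, because moving $x$ mixes the coordinates of the jet.

\begin{lem}\label{lem-smooth}
Let $Z$ be uniform on $\Omega$, and let $\xi$ be independent and uniform on an axis-parallel square of side at least $e^{-17X}$. Let $\Delta_\Omega(x)$ be the supremum, over $|\tau|\le e^{-4X}$, of the total variation distance between the law of $(f_Z(x),f_Z'(x))+\xi$ and its translate by $(0,\tau)$. For $\Lambda\le e^{X/4}$,
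\[
\int_0^X\Delta_\Omega(x)\,dx\le\E|\cE(\Omega,Z,\Lambda)|+CXe^{-X}.
\]
\end{lem}
\begin{proof}
Put $H=e^{-X}$. We show that for each $x\in[0,X]$,
\begin{equation}\label{eq-avg}
\frac1H\int_0^H\Delta_\Omega(x+s)\,ds\le\P\big(x\in\cE(\Omega,Z,\Lambda)\big)+Ce^{-X}.
\end{equation}
Integrating over $x$, and using $\Delta_\Omega\le1$ on $[0,H]$, then proves the lemma.

Discard the event that $x$ is exposed, at the cost of the first term. On the remainder, $J=J_xZ=(J_0,\dots,J_{19})$ has density at most $\Lambda$. Replace $f_Z$ by its Taylor polynomial of degree $19$ at $x$. This moves $(f_Z,f_Z')(x+s)$ by $O(H^{19})$. Because of $\xi$, it changes the law by $O(H^{19}e^{17X})=O(e^{-2X})$ in total variation. We may now drop $\xi$, since convolution does not increase the distance.

Fix $J_3,\dots,J_{19}$, which only translate the pair. What remains is a function $0\le D\le\Lambda$ on a bounded box in $\R^3$, and its image $m_s$ under the map
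\[
(J_0,J_1,J_2)\mapsto(J_0+sJ_1+s^2J_2/2,\ J_1+sJ_2).
\]
The Fourier transforms satisfy
\[
\hat m_s(\vartheta_1,\vartheta_2)=\hat D(\vartheta_1,\ s\vartheta_1+\vartheta_2,\ s^2\vartheta_1/2+s\vartheta_2).
\]
As a function of $(\vartheta_1,\vartheta_2,s)$, the argument on the right has Jacobian $|\vartheta_2|$ and is at most two-to-one off a null set. By Plancherel's theorem,
\[
\iint|\vartheta_2|\,|\hat m_s(\vartheta)|^2\,d\vartheta\,ds\le2\|\hat D\|_2^2\le C\Lambda^2.
\]
Since $m_s$ has bounded support and $|1-e^{i\tau\vartheta_2}|^2\le2|\tau\vartheta_2|$, we also have
\[
\sup_\tau\|m_s-m_s(\cdot-(0,\tau))\|_1^2\le Ce^{-4X}\int|\vartheta_2|\,|\hat m_s(\vartheta)|^2\,d\vartheta.
\]
So the supremum of the $L^1$ distance has average at most $C\Lambda(e^{-4X}/H)^{1/2}\le Ce^{-X}$ over $s\in[0,H]$. Integrating over the bounded range of $J_3,\dots,J_{19}$ gives \eqref{eq-avg}.
\end{proof}

\subsection{Chains of blocks}\label{sec-chain}

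Fix a deterministic algorithm with at most $2q$ passes and $S\le T/(4q)$ bits. A \emph{chain} is a random input of the form
\[
\text{prefix},\quad\text{block }q,\quad\text{block }q-1,\quad\dots,\quad\text{block }1,\quad\text{suffix},
\]
with parts of fixed lengths. The prefix is fixed, block $j$ is a function of $Z_j$, and the suffix is a function of a \emph{key}
\[
h=\Gamma_x(\Pi J_x\bar Z+\xi),\qquad\bar Z=(Z_1+\dots+Z_q)/q.
\]
Here the $Z_j$ are uniform on the cube, $x$ is uniform on $[0,X]$, $|\xi|\le1$, and all are independent. The map $\Pi$ is either $J\mapsto J_0+J_1$ or $J\mapsto(J_0,J_1)$. The maps $\Gamma_x$ are affine bijections of $\R$ or $\R^2$ such that
\begin{equation}\label{eq-gamma}
\text{the coefficients of }\Gamma_x^{-1}\Gamma_{x'}\text{ are bounded by }C\text{ whenever }|x-x'|\le1.
\end{equation}
For keys that do not define valid weights, the suffix is chosen arbitrarily.

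Fix a \emph{delay} $r_0\ge0$, where the algorithm makes at least $r_0+q$ passes. The \emph{trace} $\sigma_j$ is the list of states on entering and leaving block $j$ in passes $1,\dots,r_0+j$. It has at most $2^{4qS}\le e^T$ values. For a possible trace $\sigma$, let $\Omega_\sigma$ be the set of $Z_j$ for which the block carries each entering state to the corresponding leaving state. This set does not depend on the rest of the input. We use two facts.
\begin{itemize}
\item Fix the input outside block $j$. Call $\sigma$ \emph{compatible} if that input produces each entering state from the preceding leaving state, or from the initial state. Then $\sigma_j=\sigma$ exactly when $\sigma$ is compatible and $Z_j\in\Omega_\sigma$.
\item The input outside block $j$, together with $\sigma_j$, determines all states outside that block until it is next entered, or until the algorithm stops. In particular they determine $\sigma_{j+1}$.
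\end{itemize}
Let $H_j$ be the event that $x\notin\cE(\Omega_{\sigma_j},Z_j,\Lambda_j)$. Let $\E_j$ refer to the modified experiment in which the jet $J_xZ_j$ is replaced, in the key and in the integrand, by an independent uniform point of $\mathcal B$. Block $j$ is still built from $Z_j$. Finally, let $\sigma_j^h$ be the trace when the key is set to a constant $h$.

\begin{prop}\label{prop-chain}
For every chain, the following hold.
\begin{enumerate}
\item[(a)] If $\Phi\ge0$ is a function of $x$, $\xi$, $(Z_i)_{i\ne j}$, $\sigma_j$ and $J_xZ_j$, then $\E[\Phi1_{H_j}]\le C\Lambda_j\E_j[\Phi]$.
\item[(b)] If $j\ge2$ and $\Phi=\Phi(\sigma_j,x,Z_j,\xi)\ge0$, then
\[
\E[\Phi1_{H_{j-1}}]\le Cq^2\Lambda_{j-1}\sup_h\E\int_0^X\Phi(\sigma_j^h,x',Z_j,\xi)\,dx'.
\]
\item[(c)] For all $j$, $\P(H_j^c)\le\P(H_1^c)+Cq^3/L^2$. If $r_0=0$, then $\P(H_1^c)\le1/100$.
\end{enumerate}
\end{prop}
\begin{proof}
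(a) Fix $x$, $\xi$ and $(Z_i)_{i\ne j}$. The input outside block $j$ is then a function of $J=J_xZ_j$. Let $\mathcal C(J)$ be its set of compatible traces. The conditional expectation of $\Phi1_{H_j}$ is
\[
\int_{\mathcal B}\sum_{\sigma\in\mathcal C(J)}|\Omega_\sigma|\,\Phi(\sigma,J)\,D_{\Omega_\sigma}(x,J)\,1\{D_{\Omega_\sigma}(x,J)\le\Lambda_j\}\,dJ\le\Lambda_j\int_{\mathcal B}\sum_{\sigma\in\mathcal C(J)}|\Omega_\sigma|\,\Phi(\sigma,J)\,dJ.
\]
The last integral is $|\mathcal B|$ times the conditional expectation in the modified experiment.

(b) By the second fact, part (a) applies with index $j-1$. In the modified experiment, condition on all the $Z_i$, on $\xi$, and on $x\in[k,k+1]$ with $k$ an integer. Then $\Gamma_x^{-1}h$ has density at most $Cq^2$ and bounded support. By \eqref{eq-gamma}, the same holds for $\Gamma_k^{-1}h$, with support in a fixed box. Let $e_k$ be the density of the image under $\Gamma_k$ of the uniform law on that box. Given the $Z_i$ and $\xi$, the joint density of $(x,h)$ is thus at most $Cq^2\bar e(h)$, where $\bar e=X^{-1}\sum_{k=0}^{X-1}e_k$. Since $\bar e$ is a probability density, the claim follows.

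(c) Apply (b) to the indicator of $H_j^c$. By Lemma \ref{lem-exposed},
\[
\P(H_j^c\cap H_{j-1})\le Cq^2\Lambda_{j-1}\cdot\Lambda_{j-1}^{-2}\le Cq^2/L^2.
\]
Summing gives the first claim. If $r_0=0$, then $\sigma_1$ is formed before the suffix is read. So $(\sigma_1,Z_1)$ is independent of $x$, and Lemma \ref{lem-exposed} gives the second claim.
\end{proof}

\section{Algorithms}\label{sec-alg}

\subsection{Computation of a summary in one pass}

\begin{lem}\label{lem-sketch}
Let $\log_2N\le m\le10L$, and let $I\subset[-3L,3L]$ be a given interval. One pass produces a $2^{-m}$-summary of $\alpha$, or of $\beta$, on $I$ with $O(Lm^2)$ bits. If $|I|\le2^{3-m'}$ and $\log_2N\le m'\le m$, then $O(L+m^2/m')$ bits suffice.
\end{lem}
\begin{proof}
Let $f(z)$ be $\psi(1+z)$ or $\phi(1+z)$, and let $\epsilon$ be a small constant times $2^{-m}$. It suffices to approximate $f(z)$ within $O(\epsilon z|f'(z)|)$ when $\log z$ is within $2^{-m}$ of $I$. Indeed, by Lemma \ref{lem-log} this gives $\hat A=A+O(\epsilon A')$ and $\hat R=R+O(\epsilon R')$. We may then take $A^\pm(x)=\hat A(x\pm2^{-m-1})$, and likewise for $R$.

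We use Taylor expansions at the $O(L)$ centers $z_i=e^{i/4}$ in the first case, and at one center with logarithm in $I$ in the second. The scaled coefficients
\[
t_{i,j}=z_i^j|f^{(j)}(z_i)|/j!
\]
are sums of positive contributions of the atoms, and $t_{i,j}\le(j+1)t_{i,1}$ for $j\ge1$. Near $z_i$, the quantity $z|f'(z)|$ is comparable to $t_{i,1}$. So $O(m)$ terms per center suffice in the first case, and $O(m/m')$ in the second. We accumulate the coefficients with $j\ge1$ in floating point, with relative rounding error $\epsilon/N$ per atom. Each takes $O(m)$ bits, including $O(\log L)$ bits for its exponent.

The constant terms need absolute accuracy $O(\epsilon t_{i,1})$, and storing them separately could cost order $L$ bits each. After each atom, round the running value of $t_{i,0}$ to an integer multiple of $\epsilon/N$ times the stored value of $t_{i,1}$. The partial sums of $t_{i,1}$ increase, so at every stage the accumulated error is $O(\epsilon t_{i,1})$. At every stage, too, $t_{i+1,1}$ is comparable to $t_{i,1}$, and $|t_{i+1,0}-t_{i,0}|=O(t_{i,1})$. Given the stored $t_{i,0}$ and the first-order coefficients, the stored $t_{i+1,0}$ therefore has $O(N/\epsilon)$ possible values. So the first constant term takes $O(L)$ bits, and each further one takes $O(m)$.
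\end{proof}

\subsection{Computation of $\lambda^*$}

Put $\ell=\max(\ell_q,\log_2N)$, and define
\[
\mu_i=L\ell^2(L\ell)^{-2^{1-i}},\qquad m_i=\lceil\min(L,\mu_i)\rceil\quad(1\le i<q),\qquad m_q=10L.
\]
Then $\mu_1=\ell$, $\mu_{i+1}^2=L\ell^2\mu_i$, and $\mu_q\ge L$. Hence $Lm_1^2$ and all the ratios $m_{i+1}^2/m_i$ are $O(L\ell^2)$.

\begin{algorithm}[ht]
\caption{Computation of $\lambda^*$ with $O(L\ell^2)$ bits.}\label{alg}
\begin{enumerate}
\item \textbf{Initialize:} $i=j=1$ and $I_\alpha=I_\beta=[-3L,3L]$.
\item \textbf{Pass:} Compute a $2^{-m_i}$-summary of $\alpha$ on $I_\alpha$ and a $2^{-m_j}$-summary of $\beta$ on $I_\beta$.
\item \textbf{Narrow:} Unless $i=j=q$, use Lemma \ref{lem-local} to do one of the following, and return to step 2. With $i<q$, shrink $I_\alpha$ to length at most $2^{3-m_i}$ and increase $i$ by one. Or, with $j<q$, shrink $I_\beta$ to length at most $2^{3-m_j}$ and increase $j$ by one.
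\item \textbf{Output:} $\hat\lambda=\inf_{I_\alpha\times I_\beta}(1+e^x)(1+e^y)\max\{e^{-A_\alpha^-(x)},e^{-A_\beta^-(y)}\}$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
Run Algorithm \ref{alg}. By Lemmas \ref{lem-log} and \ref{lem-local}, the intervals always contain $x^*$ and $y^*$. Their endpoints are rounded outward to multiples of $2^{-m_i}$ or $2^{-m_j}$, so they take $O(L)$ bits. Step 3 is always possible: if $j=q>i$, then $2^{-m_j}\le2^{-8L}2^{-m_i}$, so $I_\alpha$ can be narrowed, and the case $i=q>j$ is symmetric. There are thus $2q-1$ passes, each using $O(L\ell^2)$ bits by Lemma \ref{lem-sketch}. In the last pass $0\le A-A^-\le2^{-10L}$, so \eqref{eq-var} gives the required accuracy.

In Problem A, the functions $A_\beta$ and $R_\beta$ are known exactly and serve as their own summary. We start with $j=q$ and finish in $q$ passes.
\end{proof}

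\begin{rmk}
The summary of the side that was not narrowed can be kept, so each list needs to be used in only $q$ of the passes. The extra passes in Problem B come from one side waiting for the other. The next section shows that this wait cannot be avoided.
\end{rmk}

\section{Lower bounds}\label{sec-lower}

We use the notation of Sections \ref{sec-random} and \ref{sec-chain}. We first build unnormalized measures $\alpha$ and $\beta$, and then make them admissible.

\subsection{The row variances}

Let $Z_1,\dots,Z_q$ be uniform on the cube and $x$ uniform on $[0,X]$, all independent. We call these the \emph{row data}, and write $f=f_{\bar Z}$. Put $w=e^{-25X}$ and $z_y=e^{-9X-y}$. The row list contains the atom $(w/3)\delta_3$, followed by blocks $q,\dots,1$, where block $j$ is
\[
\frac w{qP}\sum_{y\in\mathcal G}\frac{Z_{j,y}}{3-z_y}\,\delta_{3-z_y}.
\]
Let $\Theta(z)$ be the contribution of all these atoms to $\psi_\alpha(3+z)$. It is convex in $z>0$, and $\Theta(z_y)=w(1+f(y))/z_y$ for every real $y$. Define the \emph{row key}
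\begin{equation}\label{eq-c}
c=-\Theta'(z_x)=e^{2x-7X}\big(1+f(x)+f'(x)\big)\in(0,3e^{-5X}).
\end{equation}
This is a key as in Section \ref{sec-chain}, with $\xi=0$, and \eqref{eq-gamma} holds. By convexity, $cz+\Theta(z)$ is minimized at $z_x$, where its value is
\begin{equation}\label{eq-V}
V=e^{x-16X}\big(2+2f(x)+f'(x)\big).
\end{equation}

For Problem A, we end the row list with $(2-12c)\delta_1$ and take $\beta=\delta_1/2$. For Problem B, we instead begin the row list with $2\delta_1$, and hide $c$ in the columns as follows.

\subsection{The column variances}

Let $\uZ_1,\dots,\uZ_q,\ux$ be an independent copy of the row data, and let $\uf$ be the corresponding copy of $f$. Let $\xi$ be independent and uniform on $[0,e^{-17X}]^2$. These are the \emph{column data}. Put $s_y=e^{y-X-6}$ and $b_y=(2+s_y)/(1+s_y)$. The column list consists of blocks $q,\dots,1$, where block $j$ is
\[
\frac1{10q}\bigg[\Big(1-\frac1P\sum_{y\in\mathcal G}\uZ_{j,y}s_y\Big)\delta_1+\frac1P\sum_{y\in\mathcal G}\frac{\uZ_{j,y}s_y^2}{2+s_y}\,\delta_{b_y}\bigg],
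\]
followed by the suffix $h_1\delta_1+(h_2/2)\delta_2$.

Substitute $v=(2-\zeta)/(1-\zeta)$ with $0<\zeta<1$. Then $b_y/(v-b_y)=(1-\zeta)(2+s_y)/(\zeta+s_y)$, and so
\begin{equation}\label{eq-Psi}
\psi_\beta(v)=(1-\zeta)\Psi(\zeta),\qquad\Psi(\zeta)=h_1+\frac{h_2}\zeta+\frac{1-\zeta\,\uf(\log\zeta+X+6)}{10}.
\end{equation}
At a point where $\psi_\beta(v)=1$, differentiation gives
\begin{equation}\label{eq-kappa}
\kappa_\beta(v)=(2-\zeta)\big(1-(1-\zeta)^2\Psi'(\zeta)\big).
\end{equation}

From now on, let $\zeta=s_{\ux}\in[e^{-X-6},e^{-6}]$ and let $v_0$ be the corresponding value of $v$. Define $(h_1,h_2)=\Gamma_{\ux}(\eta_1,\eta_2)$ by
\[
\frac{h_1-9/10}{\zeta}=\frac1{1-\zeta}-\chi+\frac{2\eta_1+\eta_2}{10},\qquad\frac{h_2}{\zeta^2}=\chi-\frac{\eta_1+\eta_2}{10},\qquad\chi=\frac{1+\zeta}{(2-\zeta)(1-\zeta)^2}.
\]
The right sides have bounded constant terms and a fixed invertible linear part, so \eqref{eq-gamma} holds. We choose the suffix by
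\begin{equation}\label{eq-key}
(h_1,h_2)=\Gamma_{\ux}\Big(\big(\uf(\ux),\ \uf'(\ux)+\tau\big)+\xi\Big),\qquad\tau=\frac{120c}{(1+6c)(2-\zeta)(1-\zeta)^2}.
\end{equation}
Both $h_1$ and $h_2/\zeta^2$ lie in $[1/4,1]$. If $\xi$ is omitted, then \eqref{eq-Psi} gives $\Psi(\zeta)=1/(1-\zeta)$ and $-\Psi'(\zeta)=\chi-\tau/10$. With \eqref{eq-kappa}, this yields
\begin{equation}\label{eq-design}
\psi_\beta(v_0)=1,\qquad\kappa_\beta(v_0)=\frac{3+6c}{1+6c}.
\end{equation}
Note that $x$ affects the input only through the shift $\tau=O(e^{-5X})$.

\subsection{The threshold of the hard profiles}

\begin{lem}\label{lem-value}
In both constructions,
\begin{equation}\label{eq-value}
\log\lambda(\alpha,\beta)=\lambda_0+\theta V+O(e^{-17X}),
\end{equation}
where $\lambda_0$ and $\theta\in[1/2,1]$ depend only on $c$ and, in Problem B, on $\ux$.
\end{lem}
\begin{proof}
By Remark \ref{rmk-stable} we may omit $\xi$. Parametrize the objective $t\,u(t)v(t)$ by $u=3+z$, and consider $z\in[z_x/10,10z_x]$. There $\Theta(z)=O(z)$ and $z=O(e^{-9X})$.

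In Problem A, $t\,v(t)=t+1/2$ and $t=(2-12c)/(2+z)+\Theta(z)$. Expanding, we find
\begin{equation}\label{eq-expand}
\log(tuv)=\lambda_0+\theta\big(cz+\Theta(z)\big)+O(e^{-17X}),
\end{equation}
with $\theta=1/(3/2-6c)$ and $\lambda_0=\log(3/\theta)$.

In Problem B, $\log t=-z/2+\Theta(z)+O(z^2)$. Since $\kappa_\beta\ge1$, we have $|\log(v(t)/v_0)|\le|\log t|=O(z)$. Every column atom is at distance at least $\zeta$ from $v_0$, so $\kappa_\beta$ changes by a factor $1+O(z/\zeta)$ between $v_0$ and $v(t)$. By \eqref{eq-design},
\[
\log(t\,v(t))=\log v_0+\theta\log t+O(z^2/\zeta),\qquad\theta=1-\frac1{\kappa_\beta(v_0)}=\frac2{3+6c}.
\]
Since $1/3-\theta/2=\theta c$, adding $\log(3+z)$ gives \eqref{eq-expand} with $\lambda_0=\log(3v_0)$.

At both endpoints of the interval, $cz+\Theta(z)\ge10e^{x-16X}$, whereas $V\le6e^{x-16X}$. The difference exceeds the error in \eqref{eq-expand}. The objective is unimodal by Proposition \ref{prop-var}, so its global minimum lies in the interval. This proves \eqref{eq-value}.
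\end{proof}

To make the profiles admissible, we add padding atoms, at $3\cdot2^{-L}$ in the rows and $2\cdot2^{-L}$ in the columns. Each block gets one that brings its mass to $1/q$. The remaining atoms of each list are padded to mass $3$, with the padding placed in the suffix if it depends on the key and in the prefix otherwise. The measure $\beta$ of Problem A is left alone. The chain structure is preserved. Comparison with the atoms at $1$ shows that $\psi_\alpha$ and $\psi_\beta$ change by factors $1+O(2^{-L})$.

Now rescale the locations so that $a^*=b^*=1$, and rescale all weights by a common factor so that $\beta$ has mass one. The mass $\gamma$ of $\alpha$ is then $8$ in Problem A and $1$ in Problem B. There are at most $2q(P+2)+6\le L^4$ atoms, and every weight is at least $e^{-25X}/(12qP)\ge2^{-L}$. So the profiles are admissible. By Remark \ref{rmk-stable}, \eqref{eq-value} holds for $\log\lambda^*$ after adding a constant to $\lambda_0$.

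\begin{rmk}
The entries may also be rounded to $3L$ binary places, with the padding adjusted in each part. This affects neither \eqref{eq-value} nor the chain structure, so the lower bounds hold for inputs with $O(L)$ bits per entry.
\end{rmk}

\subsection{The columns delay the rows by $q$ passes}

Fix a deterministic algorithm with $S\le T/(4q)$ bits that makes $q$ passes in Problem A or $2q$ passes in Problem B. The row blocks form a chain with key $c$. In Problem B this holds conditionally on the column data, with the whole column list as the suffix. We give this \emph{row chain} the delay $r_0=0$ in Problem A and $r_0=q$ in Problem B.

\begin{prop}\label{prop-delay}
In Problem B, the row chain with delay $q$ satisfies $\P(H_1^c)\le1/50+o(1)$, where the probability is over both the row data and the column data.
\end{prop}
\begin{proof}
Consider the \emph{reference experiment} in which $\tau$ is replaced by $0$ in \eqref{eq-key}. Its input does not depend on $x$. Lemma \ref{lem-exposed} therefore gives $\P(H_1^c)\le1/100$ in that experiment. It remains to show that, for any fixed row data, the laws of the trace of row block $1$ in the two experiments are within $1/100+o(1)$ in total variation.

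Fix the row data. In the reference experiment, the column blocks form a chain, with the row list as prefix. Give it delay $0$, and write $\underline\sigma_j$ and $\underline H_j$ for its traces and events. Put
\[
Y=\big(f_{\uZ_q}(\ux),f_{\uZ_q}'(\ux)\big)+q\xi
\]
in the reference experiment, and add $(0,q\tau)$ to this in the true experiment. Given $\ux$ and $(\uZ_i)_{i<q}$, the suffix is the same function of $Y$ in both experiments. The rows come before column block $q$ in pass $q+1$. Hence the trace of row block $1$ through that pass is the same function of $(\underline\sigma_q,Y)$ in both.

Let $\tilde D_\sigma(\ux,\cdot)$ be the density of the reference variable $Y$ when $\uZ_q$ is uniform on $\Omega_\sigma$. Given $\ux$ and $(\uZ_i)_{i<q}$, the densities of $(\underline\sigma_q,Y)$ in the two experiments are
\[
|\Omega_\sigma|\,\tilde D_\sigma(\ux,Y)\qquad\text{and}\qquad|\Omega_\sigma|\,\tilde D_\sigma(\ux,Y-(0,q\tau)),
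\]
each restricted to the same set of compatible pairs $(\sigma,Y)$. The total variation distance is therefore at most the reference expectation of
\[
\Phi=\bigg(1-\frac{\tilde D_{\underline\sigma_q}(\ux,Y-(0,q\tau))}{\tilde D_{\underline\sigma_q}(\ux,Y)}\bigg)_+\in[0,1].
\]
Since $c$ is fixed, $\Phi$ is a function of $(\underline\sigma_q,\ux,\uZ_q,\xi)$.

Now set the column key to a constant $h$. Given the other blocks and $\underline\sigma_q^h=\sigma$, the vector $\uZ_q$ is uniform on $\Omega_\sigma$ and independent of $\xi$. As $q\tau\le e^{-4X}$, the conditional mean of $\Phi(\sigma,x',\uZ_q,\xi)$ is at most the distance $\Delta_{\Omega_\sigma}(x')$ of Lemma \ref{lem-smooth}, with noise $q\xi$. That lemma gives
\begin{equation}\label{eq-fixed}
\E\int_0^X\Phi(\underline\sigma_q^h,x',\uZ_q,\xi)\,dx'\le\E\max_\sigma|\cE(\Omega_\sigma,\uZ_q,\Lambda_q)|+CXe^{-X}.
\end{equation}
If $q=1$, the trace does not depend on the key, so \eqref{eq-fixed} and Lemma \ref{lem-exposed} give $\E\Phi\le1/100+Ce^{-X}$. If $q\ge2$, we also use Proposition \ref{prop-chain}(b) and (c) for the column chain:
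\[
\E\Phi\le\P(\underline H_{q-1}^c)+Cq^2\Lambda_{q-1}\big(\Lambda_{q-1}^{-2}+CXe^{-X}\big)\le\frac1{100}+o(1),
\]
because $L^2\le\Lambda_{q-1}\le e^{X/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}(b)}

Take $c_0=c_1/4$, and suppose a randomized algorithm succeeds with $S\le T/(4q)$ bits. Fixing its random choices gives a deterministic algorithm that succeeds with probability at least $2/3$ on our random profile. In the row chain, $\P(H_1^c)\le1/50+o(1)$, by Proposition \ref{prop-chain}(c) in Problem A and by Proposition \ref{prop-delay} in Problem B. Proposition \ref{prop-chain}(c), averaged over any column data, then gives $\P(H_q^c)\le1/50+o(1)$.

Fix the column data. By \eqref{eq-value}, success implies the event
\[
\mathcal S=\{|\log\hat\lambda-\lambda_0-\theta V|\le Ce^{-17X}\}.
\]
The trace $\sigma_q$ covers all passes, so $\mathcal S$ depends on $Z_q$ only through $\sigma_q$ and $J_xZ_q$. Thus Proposition \ref{prop-chain}(a) applies.

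In the modified experiment, let $\tilde J$ be the uniform point that replaces the jet. Fix $x$, all the $Z_j$, and $\tilde J_0+\tilde J_1$. By \eqref{eq-c} this fixes $c$, and hence the whole input and the numbers $\hat\lambda$, $\lambda_0$ and $\theta$. We still have $|c|\le Ce^{-5X}$, so $\theta\in[1/2,1]$. By \eqref{eq-V}, $V$ is now an affine function of $\tilde J_0$ with slope $e^{x-16X}/q$. So $\mathcal S$ confines $\tilde J_0$ to an interval of length $O(qe^{-X})$, and $\E_q[1_{\mathcal S}]\le Cqe^{-X}$. The probability of success is therefore at most
\[
\P(H_q^c)+C\Lambda_q\,qe^{-X}\le\frac1{50}+o(1),
\]
a contradiction. \qed

\section{Conclusion}

We have found the worst-case memory needed to compute the SSDT in any fixed number of passes, up to constant factors, when the variances are read in a fixed order and their maxima are known. For polynomially many atoms, slightly more memory than Newton's method uses reduces the number of passes exponentially. Two-sided weights then need twice as many passes as one-sided weights, up to an additive constant.

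These results are asymptotic in $L$, and we make no claim about speed in double precision. The hard profiles have weights as small as $2^{-\Theta(L)}$, so we have not shown the same separation for well-scaled profiles. The corresponding trade-off for the Stieltjes transform, the second problem of \cite{leeb}, is not addressed here.

\end{document}
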